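# An $O(n^{(d-1)/2})$ Approximation for Matching Weighted Hypergraphs via Multilinear Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Block coordinate ascent on a multilinear form is an effective method for hypergraph matching, but its known guarantees are local. We give global guarantees for every fixed order $d\ge2$. For two nonnegatively weighted $d$-uniform hypergraphs on at most $n$ vertices, one ascent sweep, a merging step and one greedy pass approximate the best score within $O(n^{(d-1)/2})$. For arbitrary real weights, a randomized variant attains the same ratio for the largest absolute score and for the range of the score. This improves the ratio $\varepsilon n^{d/2}$ of Barvinok (2002) in every order, including the signed quadratic case. Both results extend to affinities of rank $R$ at the cost of a factor $\sqrt R$. The exponent $(d-1)/2$ is optimal unless polynomially small correlation between unlabeled random graphs or hypergraphs can be detected in polynomial time. We prove that low-degree polynomials cannot detect it.

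## 1 Introduction

Hypergraph matching seeks a correspondence between two point sets that preserves relations among groups of points. It is used in computer vision because such relations can be invariant under rotation and scaling. The resulting problem is to maximize a polynomial of degree $d$ over assignment matrices, and it is NP-hard.

Nguyen, Tudisco, Gautier and Hein [1] replace this polynomial by its multilinear form and optimize one argument at a time. Their algorithm BCAGM3 ascends monotonically, terminates, and performs well in experiments. This leaves two questions open. How far from the optimum can such a method end? How much better can any efficient method do?

We study these questions for the matching of two weighted hypergraphs and, more generally, for affinities of rank $R$ as defined in Section 2. The order $d$ is fixed throughout.

1. For nonnegative affinities between tuples of distinct points, the first sweep of block coordinate ascent and a greedy pass yield the ratio $O(\sqrt R\,n^{(d-1)/2})$ (Theorem 3.3). For $d=3$ and $R=1$ this is $O(n)$, whereas BCAGM3 alone can lose $\Omega(n^2)$.
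2. For arbitrary real affinities, the same ratio is attained for $\max|S|$ and for $\max S-\min S$, where $S$ is the score (Theorem 3.8). This is our main result.
3. For $R=1$, the exponent cannot be lowered in either case, under explicit average-case hardness assumptions (Theorem 4.1).

The main idea is that greedy packing produces prices on the points which bound all affinities. On a submatrix with bounded entries, low rank forces a large optimal score to be visible to random assignments. Thus either the prices are large and the greedy solution is good, or a block step against random assignments is good. The proofs are collected in the appendix.

### 1.1 Related Work

Methods for hypergraph matching include marginalization [2], tensor power iteration [3] and block coordinate ascent [1], [4]. These papers do not give approximation ratios.

Barvinok [5] approximates $\max|S|$ for two arbitrary real tensors of order $d$ within $\varepsilon n^{d/2}$, for any fixed $\varepsilon>0$, by computing moments. To our knowledge this is the best published ratio for signed weights when $d\ge2$, and also for nonnegative weights when $d\ge3$.

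For nonnegative weights and $d=2$, Nagarajan and Sviridenko [6] obtain $O(\sqrt n\log^2n)$. Makarychev, Manokaran and Sviridenko [7] obtain $O(\sqrt n)$ by rounding a linear program. Their analysis balances a random assignment against a solution built from heavy edges, and ours follows this principle. In that special case we only give a simpler algorithm for their ratio.

Several of our tools have precedents. Randomizing a block of a multilinear form with signs appears in Khot and Naor [8]. Bollobás and Scott [9] use disjoint transpositions to bound the discrepancy of two hypergraphs. Our moment argument is an elementary version of the inequalities for $U$-statistics in [10].

The hardness of detecting weak correlation between unlabeled random graphs is studied in [11], [12]. Proposition 4.2 is their low-degree calculation, carried out for hypergraphs.

### 1.2 Notation

Bold letters denote vectors and tuples, and $\mathbf 1$ is the all-ones vector. A tensor $\mathcal F$ has multilinear form $F$. We write $a\lesssim b$ if $a\le Cb$ for a constant $C$ depending only on $d$. We assume that $n$ is large in terms of $d$, since smaller instances can be solved by enumeration.

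## 2 Hypergraph Matching Formulation

Let $V,V'$ be point sets with $|V|\le|V'|=n$. Let $M$ be the set of injections $\pi:V\to V'$, identified with their indicator vectors $\mathbf x\in\{0,1\}^{V\times V'}$.

An *affinity matrix* $K$ has rows indexed by $V^d$ and columns indexed by $(V')^d$. It defines the tensor $\mathcal F_{(i_1,a_1),\dots,(i_d,a_d)}=K(\mathbf i,\mathbf a)$ and the score
$$S(\pi)=F(\mathbf x,\dots,\mathbf x)=\sum_{\mathbf i\in V^d}K(\mathbf i,\pi\mathbf i).$$
Throughout, $R$ denotes the real rank of $K$. The algorithms do not need to know it.

Two hypergraphs with weight tensors $A,B$ give $K(\mathbf i,\mathbf a)=A_{\mathbf i}B_{\mathbf a}$, so $R=1$. This is the problem of [5]. It includes the maximum common subhypergraph problem and the Koopmans–Beckmann quadratic assignment problem. If hyperedges carry feature vectors in $\mathbb R^r$ that are compared by inner products, then $R\le r$.

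We call $K$ *proper* if it is nonnegative, it vanishes whenever $\mathbf i$ or $\mathbf a$ repeats a point, and $\mathcal F$ is symmetric. Symmetrizing $\mathcal F$ preserves $S$ and multiplies the rank by at most $d!$.

The rank enters our estimates through one inequality. A square matrix $X$ of rank at most $r$ satisfies
$$\sum_j|X_{jj}|\le\|X\|_*\le\sqrt r\,\|X\|_F,\tag{1}$$
where the norms are the nuclear norm and the Frobenius norm.

## 3 Mathematical Foundations for Global Guarantees

Consider a family of nonempty sets of points, with nonnegative weights. *Greedy packing* scans the sets of positive weight in decreasing order of weight. It selects each set that is disjoint from all previously selected ones.

Give each point of a selected set a *price* equal to the weight of that set, and give all other points price zero. A rejected set meets a selected set of at least its own weight. Hence
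$$\text{the weight of every set is at most the largest price of its points.}\tag{2}$$

We apply this to the entries of $K$, treating $V$ and $V'$ as disjoint. The entry $K(\mathbf i,\mathbf a)$ occupies the points of $\mathbf i$ and of $\mathbf a$.

**Theorem 3.1.** *Let $K$ be proper. Let $G$ be the total weight of a greedy packing of its entries, and let $L=\max_{\mathbf x\in M}F(\mathbf x,\mathbf 1,\dots,\mathbf 1)$. Then*
$$\max_{M}S\le\sqrt{2d^3R\,G\,L}.$$

Here $L$ is the value of the first linear assignment problem (LAP) that block coordinate ascent solves from the all-ones start. To use it, we must pass from different arguments of $F$ to a single assignment.

**Lemma 3.2.** *Let $K$ be proper. From $\mathbf x^1,\dots,\mathbf x^d\in M$ one can compute, in deterministic polynomial time, an assignment $\mathbf u\in M$ with $S(\mathbf u)\ge(2ed)^{-d}F(\mathbf x^1,\dots,\mathbf x^d)$.*

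**Discussion.** In [1] the arguments are made equal by adding a convexifying term. That term is constant only when the arguments agree, so it does not compare the final score with the original multilinear value. Lemma 3.2 gives this comparison up to a constant.

### 3.1 Nonnegative Affinities via a Sweep and a Greedy Pass

**Algorithm 1.**

1. For $j=1,\dots,d$, compute $\mathbf x^j\in\arg\max_{\mathbf x\in M}F(\mathbf x^1,\dots,\mathbf x^{j-1},\mathbf x,\mathbf 1,\dots,\mathbf 1)$.
2. Merge these assignments into $\mathbf u$ by Lemma 3.2.
3. Pack the entries of $K$ greedily, and extend the selected correspondences to $\mathbf v\in M$.
4. Return the better of $\mathbf u$ and $\mathbf v$.

**Theorem 3.3.** *For proper $K$, the output $\mathbf x$ of Algorithm 1 satisfies*
$$\max_MS\lesssim\sqrt R\,n^{(d-1)/2}\,S(\mathbf x).$$

Any further monotone ascent preserves this guarantee. Ascent from the all-ones start does not provide it by itself.

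**Proposition 3.4.** *There are proper instances with $d=3$ and $R=1$ on which BCAGM3, started from all-ones vectors and with suitable tie-breaking, returns a score $O(n^{-2})\max_MS$.*

### 3.2 Signed Affinities via Random Switches

With signs, useful entries can cancel. Moreover, $K$ can contain large terms whose sum is constant on $M$. We therefore work with differences of the score in place of the entries of $K$.

In this subsection $K$ is an arbitrary real matrix, and repeated indices are allowed. After padding with zero rows we may assume $V=V'=[n]$ and $M=\mathfrak S_n$. Then
$$S(\pi)=\sum_{r=1}^R\langle\pi A^r,B^r\rangle,\qquad A^r,B^r\in W=(\mathbb R^n)^{\otimes d}.$$

The representation $W$ splits as $W_0\oplus\dots\oplus W_d$. Here $W_k$ collects the irreducible representations of shape $(n-k,\mu)$, with $\mu$ a partition of $k$. Replacing each $A^r$ by its component $A_k^r\in W_k$ defines the *level* $S_k$. Thus $S=\sum_kS_k$, and $S_0$ is constant.

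The first lemma shows that a large value of one level reveals a large difference of scores.

**Lemma 3.5.** *There is an integer $D=D(d)$ with the following property. Let $\sigma_1,\dots,\sigma_D$ be independent uniform products of $\lfloor n/4\rfloor$ disjoint transpositions. For all $\pi$ and $1\le k\le d$,*
$$|S_k(\pi)|\lesssim\mathbb E\max_{j\le D}|S(\pi\sigma_1\cdots\sigma_j)-S(\pi)|.$$
*Moreover, $S_k$ can be evaluated in polynomial time.*

A *switch* is a pair $s=(I,J)$, where $I=(i,i')$ and $J=(a,a')$ are ordered pairs of distinct points of $V$ and $V'$. In state $+1$ it maps $(i,i')$ to $(a,a')$. In state $-1$ it maps $(i,i')$ to $(a',a)$. Switches are *disjoint* if they share no point on either side.

Fix $k\ge1$. Let $t_I$ be the transposition of the pair $I$. For a tuple $\mathbf I$ of $k$ disjoint pairs, put $Q_{\mathbf I}=\prod_{j=1}^k(1-t_{I_j})/2$. Extend $S_k$ linearly to the group algebra. For pairwise disjoint switches $s_j=(I_j,J_j)$, define
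$$c(s_1,\dots,s_k)=c(\mathbf I,\mathbf J)=S_k(\pi Q_{\mathbf I}),\qquad\text{where }\pi\mathbf I=\mathbf J.$$
Put $c=0$ on all other tuples. The function $c$ is symmetric in the $k$ switches.

**Lemma 3.6.** *The value $c(\mathbf I,\mathbf J)$ does not depend on the choice of $\pi$, and the following statements hold.*

1. *The matrix $c(\mathbf I,\mathbf J)$ has rank $O(R)$.*
2. *Partition a family of pairwise disjoint switches into blocks $\Sigma_1,\dots,\Sigma_k$, and give each switch a sign $\epsilon_s$. For $\eta\in\{\pm1\}^k$, let $\pi_\eta$ put each $s\in\Sigma_j$ in state $\eta_j\epsilon_s$, with a fixed bijection on the remaining points. For uniform $\eta$,*
$$\mathbb E_\eta[\eta_1\cdots\eta_kS_k(\pi_\eta)]=\sum_{\mathbf s\in\Sigma_1\times\dots\times\Sigma_k}c(\mathbf s)\,\epsilon_{s_1}\cdots\epsilon_{s_k}.\tag{3}$$
3. *$\|S_k\|_\infty\lesssim n^{-k}\max_\pi\sum_{\mathbf I}|c(\mathbf I,\pi\mathbf I)|$.*

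The right side of (3) is a multilinear form in the blocks. The algorithm draws some blocks at random and chooses the others jointly by greedy packing.

**Algorithm 2.** Repeat the following $n^d$ times for each pair $1\le l\le k\le d$.

1. For $j=l+1,\dots,k$, draw each switch into block $j$ independently with probability $\theta=n^{-3}$. Delete every drawn switch that meets another drawn switch, counting copies in different blocks. Give the survivors independent uniform signs.
2. For each $l$-tuple $\mathbf s$ of switches disjoint from all survivors, compute
$$Z(\mathbf s)=\sum_{\mathbf t\in\Sigma_{l+1}\times\dots\times\Sigma_k}c(\mathbf s,\mathbf t)\prod_j\epsilon_{t_j}.$$
Put $Z(\mathbf s)=0$ for all other $l$-tuples. For $l=k$ this means $Z=c$.
3. Pack the $l$-tuples greedily with weights $|Z(\mathbf s)|$, and call the total weight $G_{k,l}$. Put the $j$-th switch of each selected tuple into $\Sigma_j$.
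4. Independently for each selected $\mathbf s$, choose its $l$ signs uniformly subject to their product being $\operatorname{sign}Z(\mathbf s)$.
5. Draw $\eta$ uniformly and $\sigma_1,\dots,\sigma_D$ as in Lemma 3.5. Record $\pi_\eta\sigma_1\cdots\sigma_j$ for $j=0,\dots,D$.

Return the recorded permutations $\pi^+$ and $\pi^-$ of largest and smallest score.

The next proposition is the signed counterpart of Theorem 3.1.

**Proposition 3.7.** *For $1\le k\le d$,*
$$\|S_k\|_\infty\lesssim\sqrt R\,n^{(k-1)/2}\sum_{l=1}^k\mathbb E\,G_{k,l}.$$

**Theorem 3.8.** *Let $K$ be any real affinity matrix of rank $R\ge1$. With probability $1-o(1)$, Algorithm 2 returns $\pi^+,\pi^-$ such that*

1. $\max_MS-\min_MS\lesssim\sqrt R\,n^{(d-1)/2}\,\big(S(\pi^+)-S(\pi^-)\big)$,
2. $\max_M|S|\lesssim\sqrt R\,n^{(d-1)/2}\,\max\{|S(\pi^+)|,|S(\pi^-)|\}$.

Statement 1 is unaffected by adding a constant to $S$, and it applies equally to minimization. For the Koopmans–Beckmann problem with arbitrary real data, it gives a solution that improves on the worst one by an $\Omega(n^{-1/2})$ fraction of the whole range.

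## 4 Computational Analysis

If $K$ is listed by its $T$ nonzero entries, Algorithm 1 takes $O(T\log T+n^3)$ arithmetic operations. It needs one sort, $d$ tensor contractions, $d$ LAPs and the merge.

For two hypergraphs given by symmetric nonnegative tensors $A,B$, the matrix $K$ need not be formed. The heaviest available entry is the product of the heaviest available hyperedges, and each contraction costs $O(n^{d+1})$. The total is $O(n^{d+1})$. For graphs this is cubic, whereas the linear program of [7] has $\Theta(n^4)$ variables.

Algorithm 2 enumerates tuples of at most $d$ switches and runs in time $n^{O(d)}$.

We next ask whether a smaller exponent is possible. Let $\mathrm{Corr}(k,q,\rho)$ be the problem of distinguishing the following two distributions on pairs $(A,B)$ of $k$-uniform hypergraphs on $[n]$.

- Under $\mathbb P_0$, all hyperedges appear independently with probability $q$.
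- Under $\mathbb P_1$, draw $A$ in the same way and draw a uniform hidden permutation $\pi$. Independently for each $k$-set $e$, the indicator $B_{\pi e}$ copies $A_e$ with probability $\rho$ and is a fresh Bernoulli$(q)$ variable otherwise.

An algorithm *solves* the problem if its error probability tends to zero under both distributions.

**Theorem 4.1.** *Fix $d\ge2$ and $0<\varepsilon<1/2$.*

1. *A randomized polynomial-time $n^{(d-1)/2-\varepsilon}$ approximation of $\max|S|$ for signed instances with $R=1$ solves $\mathrm{Corr}(2,\frac12,n^{-\varepsilon/(2d)})$ in polynomial time.*
2. *Such an approximation of $\max S$ for two unweighted $d$-uniform hypergraphs solves $\mathrm{Corr}(d,n^{-(d-1)/2},n^{-\varepsilon/2})$ in polynomial time.*

Thus the signed lower bound rests, in every order, on an assumption about ordinary random graphs. The following standard calculation supports both assumptions, although it does not prove them.

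**Proposition 4.2.** *Fix $k\ge2$ and $\delta>0$. Let $\rho=n^{-\delta}$ and $0<q<1$. Every polynomial $\psi(A,B)$ of degree at most $n^{\delta/k}$ satisfies*
$$|\mathbb E_1\psi-\mathbb E_0\psi|\le o(1)\sqrt{\operatorname{Var}_0\psi}.$$

## 5 Conclusion and Outlook

For affinities of bounded rank, hypergraph matching of order $d$ can be approximated within $O(n^{(d-1)/2})$. This holds for the score of proper instances, and for the absolute score and the range of arbitrary instances. In the first case it suffices to add a merge and a greedy pass to the opening sweep of block coordinate ascent.

Two limitations remain. The optimality of the exponent is conditional. The factor $\sqrt R$ also makes our bounds weak for affinities of high rank, which can result from the nearest-neighbor sparsification used in [1]. We do not determine the approximability of those instances.

## Appendix A

**Proof of Theorem 3.1.** Let $p,p'$ be the greedy prices on $V,V'$. Their total is $2dG$. Fix an optimal $\pi$ and put $q_i=\max\{p(i),p'(\pi i)\}$, so that $\sum_iq_i\le2dG$.

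For $v\in V$, let $X_v$ be the square matrix
$$X_v(\mathbf j,\mathbf l)=K\big((v,\mathbf j),(\pi v,\pi\mathbf l)\big),$$
where $\mathbf j,\mathbf l$ range over $(d-1)$-tuples of points $i$ with $q_i\le q_v$. It is a submatrix of $K$, so its rank is at most $R$. By (2), its entries lie in $[0,q_v]$. Their sum is at most
$$m_v=F(\mathbf e_{(v,\pi v)},\mathbf 1,\dots,\mathbf 1),$$
where $\mathbf e_{(v,\pi v)}$ is a standard basis vector. Hence (1) gives $\operatorname{tr}X_v\le\sqrt{Rq_vm_v}$.

In every tuple $\mathbf i$, one of the $d$ positions has the largest value of $q$. Also $\sum_vm_v\le L$. Symmetry and the Cauchy–Schwarz inequality now give
$$S(\pi)\le d\sum_v\operatorname{tr}X_v\le d\sqrt{R\cdot2dG\cdot L}.\qquad\square$$

**Proof of Lemma 3.2.** Consider the union of the $d$ assignments. Each correspondence in it shares a point with at most $2(d-1)$ others. Mark each correspondence independently with probability $1/(2d)$, and retain those marked ones that share no point with another marked one.

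A tuple with a nonzero affinity consists of $d$ disjoint correspondences. It is retained with probability at least
$$(2d)^{-d}\Big(1-\frac1{2d}\Big)^{2d(d-1)}\ge(2ed)^{-d}.$$
So the expected retained score is at least the claimed bound. Each term depends on boundedly many marks, and conditional expectations therefore derandomize the choice. Extending the result to an assignment cannot lower its score. $\square$

**Proof of Theorem 3.3.** The mean of a uniform element of $M$ is $\mathbf 1/n$. Each LAP after the first thus has at least $1/n$ times the value of the preceding one. Therefore $F(\mathbf x^1,\dots,\mathbf x^d)\ge L/n^{d-1}$, and Lemma 3.2 gives $L\lesssim n^{d-1}S(\mathbf u)$. Also $G\le S(\mathbf v)$. Insert both bounds into Theorem 3.1. $\square$

**Proof of Proposition 3.4.** Let $V=V'=V_1\sqcup V_2$ with $|V_1|=|V_2|=3m$, and put $N=\binom{3m-1}2$. Both hypergraphs have $m$ disjoint triples of weight one covering $V_1$. Every triple in $V_2$ has weight $2/N$ in $A$ and weight $1/(2N)$ in $B$. All other weights vanish.

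Call a correspondence *crossing* if it joins different parts. Call an assignment crossing if all its correspondences are.

The first LAP maximizes a sum of products of weighted degrees. The degrees on $(V_1,V_2)$ are $(1,2)$ in $A$ and $(1,\frac12)$ in $B$, so its solution is crossing.

Suppose that one fixed argument is crossing and the other is crossing or $\mathbf 1$. Then the LAP coefficients are nonnegative and vanish on noncrossing pairs. Up to an additive constant, the same holds for the convexifying term of [1]. Retaining the crossing pairs of an optimum and completing them therefore gives a crossing optimum. Hence all iterates can be chosen crossing.

Every crossing assignment has score $15m/N$, while the identity has score at least $6m$. $\square$

## Appendix B

We use the following standard facts about $\mathfrak S_n$.

The irreducible constituents of $W$ have shapes $(n-k,\mu)$ with $k\le d$. Their multiplicities are bounded in terms of $d$, since the sum of their squares is the number of orbits on $[n]^{2d}$.

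For fixed $\mu\vdash k$ and large $n$, the character of shape $(n-k,\mu)$ is a polynomial, independent of $n$, in the numbers $z_j$ of $j$-cycles [13]. It has weighted degree $k$ when $z_j$ has weight $j$. Its coefficient of $z_1^k$ is $f^\mu/k!$, where $f^\mu$ is the dimension of the irreducible representation $\mu$ of $\mathfrak S_k$. In particular,
$$\chi^{(n-k,\mu)}=\frac{f^\mu}{k!}z_1^k+(\text{terms of ordinary degree less than }k).\tag{4}$$

**Proof of Lemma 3.5.** The element $\mathcal N=\mathbb E\sigma_1$ of the group algebra is central. By (4), it acts on an irreducible representation $\lambda$ of level $j$ as a scalar $\nu_\lambda=2^{-j}+O(1/n)$.

Let $\lambda$ range over the shapes of level at most $d$, and define
$$P(z)=\prod_{\operatorname{level}\lambda\ne k}(z-\nu_\lambda),\qquad H(z)=1-\prod_{\operatorname{level}\lambda=k}\Big(1-\frac{P(z)}{P(\nu_\lambda)}\Big).$$
The denominators are bounded away from zero. Thus $H(z)=\sum_{j\le D}h_jz^j$ has degree and coefficients bounded in terms of $d$.

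The polynomial $H$ equals one at the scalars of level $k$ and zero at the others. So $H(\mathcal N)$ is the projection of $W$ onto $W_k$. The scalar of level zero is $1$, whence $\sum_jh_j=0$. Therefore
$$S_k(\pi)=\sum_{j\le D}h_j\,\mathbb E\big[S(\pi\sigma_1\cdots\sigma_j)-S(\pi)\big],$$
which proves the inequality.

The $n^d\times n^d$ matrix of $\mathcal N$ is obtained by counting involutions with at most $d$ prescribed values, and the $\nu_\lambda$ are explicit rational numbers. Hence the projection is computable in polynomial time. $\square$

**Proof of Lemma 3.6.** For $j$ disjoint transpositions, $Q=\prod(1-t)/2$ is an orthogonal projection. Its trace on shape $(n-k,\mu)$ is
$$2^{-j}\sum_{b=0}^j(-1)^b\binom jb\,\chi^{(n-k,\mu)}(z_1=n-2b,\ z_2=b,\ 0,\dots).$$
This is a $j$-th finite difference in $b$. By (4), it equals $f^\mu$ for $j=k$ and zero for $j>k$.

Consequently, on $W_k$ the operator $Q_{\mathbf I}$ has bounded rank, and $tQ_{\mathbf I}=Q_{\mathbf I}$ for every transposition $t$ disjoint from $\mathbf I$. Such transpositions generate all permutations of the remaining points. Thus $c$ is well defined.

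1) Fix a reference tuple of disjoint pairs, with projection $Q_0$. Let $\alpha_{\mathbf I}$ be a permutation that maps it to $\mathbf I$. Taking $\pi=\alpha_{\mathbf J}\alpha_{\mathbf I}^{-1}$ gives
$$c(\mathbf I,\mathbf J)=\sum_{r=1}^R\big\langle Q_0\alpha_{\mathbf I}^{-1}A_k^r,\ \alpha_{\mathbf J}^{-1}B^r\big\rangle.$$
The rank is at most $R\dim(Q_0W_k)=O(R)$. Tuples of overlapping pairs only add zero rows and columns.

2) Let $\pi$ put all switches in state $+1$. Let $t_s$ be the transposition of the first pair of $s$. The permutation with states $\xi_s$ is
$$\pi\prod_s\Big(\frac{1+t_s}2+\xi_s\frac{1-t_s}2\Big).$$
By the preceding observations, $S_k$ is a polynomial of degree at most $k$ in the $\xi_s$, and its coefficients of degree $k$ are the values of $c$. The expectation in (3) keeps the monomials of odd degree in every block. These contain exactly one variable from each block.

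3) Let $\bar Q$ be the average of $Q_{\mathbf I}$ over all tuples of $k$ disjoint pairs. For any function $g$ of level $k$, put
$$(\mathcal Tg)(\pi)=\frac{n^k}{k!}\,g(\pi\bar Q).$$

Choose $k$ blocks of $m=\lfloor n/(2k)\rfloor$ pairs uniformly at random, with all pairs disjoint. Apply (3), which holds for $g$ as well, to the switches $(I,\pi I)$ with all signs $+1$. Averaging over the blocks gives $m^k|g(\pi\bar Q)|\le\|g\|_\infty$. So $\mathcal T$ is bounded in the supremum norm on level $k$.

Since $\bar Q$ is central, $\mathcal T$ acts on shape $(n-k,\mu)$ as the scalar
$$\tau_\mu=\frac{n^kf^\mu}{k!\,\dim(n-k,\mu)}=1+o(1).$$
Hence $\prod_\mu(1-\mathcal T/\tau_\mu)=0$ on level $k$. Expanding gives $g=P_1(\mathcal T)\mathcal Tg$ for a polynomial $P_1$ with bounded degree and coefficients. Thus $\|g\|_\infty\lesssim\|\mathcal Tg\|_\infty$. The claim follows because $\bar Q$ averages over $(1-o(1))n^{2k}$ tuples. $\square$

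**Proof of Proposition 3.7.** Put $\Gamma=\sum_l\mathbb EG_{k,l}$.

*Prices.* Take the expected greedy prices in step 3 and sum them over $l$. This gives deterministic prices $p,p'$ on $V,V'$ with total at most $4k\Gamma$. By (2), for a tuple $\mathbf s$ of any length $1\le l\le k$,
$$\mathbb E|Z(\mathbf s)|\le\text{the sum of the prices of the points of }\mathbf s.\tag{5}$$

Fix a permutation $\pi$. Put $q_i=\max\{p(i),p'(\pi i)\}$, and put $q(I)=\max\{q_i,q_{i'}\}$ for $I=(i,i')$. Given $\tau\ge0$, call a switch $(I,\pi I')$ *light* if $q(I),q(I')\le\tau$. For an $l$-tuple $\mathbf s$ of light switches, define
$$u(\mathbf s)=\theta^{k-l}\sum_{\mathbf t}c(\mathbf s,\mathbf t)^2,$$
where $\mathbf t$ ranges over the $(k-l)$-tuples of light switches.

*Claim: $u(\mathbf s)\lesssim\tau^2$.* We use downward induction on $l$. For $l=k$ we have $Z=c$, and the claim follows from (5).

Let $l<k$ and $u=u(\mathbf s)>0$. Let $U$ be the sum of $c(\mathbf s,\mathbf t)^2$ over the light tuples $\mathbf t$ such that each $t_j$ is drawn into block $j$, before any deletion. Then $\mathbb EU=u$.

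Group the pairs of tuples by the set $E$ of positions in which they agree. The symmetry of $c$ and the induction hypothesis give
$$\mathbb EU^2\le\theta^{k-l}\sum_{\mathbf t}c(\mathbf s,\mathbf t)^2\sum_{E\subseteq\{l+1,\dots,k\}}u(\mathbf s,\mathbf t_E)\le u\,(u+C\tau^2).$$

Let $Y\le U$ keep only those terms for which no other drawn switch meets $\mathbf s$ or $\mathbf t$. A switch meets at most $8n^3$ switches, so this condition excludes at most $8k^2n^3$ other draws. Hence
$$\mathbb EY\ge(1-n^{-3})^{8k^2n^3}u\gtrsim u.$$

Now condition on the draws. If $Y>0$, then $\mathbf s$ is disjoint from all survivors, and every tuple counted in $Y$ survives. Distinct monomials in the signs are orthogonal, so $\mathbb E_\epsilon Z(\mathbf s)^2\ge Y$.

Hölder's inequality gives, for every nonzero random variable $X\ge0$,
$$\mathbb E\sqrt X\ge(\mathbb EX)^{3/2}/(\mathbb EX^2)^{1/2}.\tag{6}$$
Bonami's inequality [14] states that a polynomial $Z$ of degree at most $k$ in independent uniform signs satisfies $\mathbb EZ^4\le9^k(\mathbb EZ^2)^2$. With (6), it yields $\mathbb E_\epsilon|Z(\mathbf s)|\ge3^{-k}\sqrt Y$. Using (5), and then (6) for $Y$, we obtain
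$$4k\tau\ge\mathbb E|Z(\mathbf s)|\gtrsim\mathbb E\sqrt Y\gtrsim\frac u{\sqrt{u+C\tau^2}}.$$
This implies $u\lesssim\tau^2$ and proves the claim.

*The rank bound.* Fix a pair $I$, and take $\tau=q(I)$ and $s=(I,\pi I)$. Consider the square matrix
$$X_I(\mathbf I',\mathbf I'')=c\big((I,\mathbf I'),(\pi I,\pi\mathbf I'')\big),$$
indexed by the $(k-1)$-tuples of pairs whose $q$-values are at most $\tau$. Its rank is $O(R)$ by Lemma 3.6. By the claim,
$$\|X_I\|_F^2=\theta^{-(k-1)}u(s)\lesssim n^{3(k-1)}q(I)^2.$$

Charge each tuple $\mathbf I$ to one of its pairs with the largest $q$-value. Symmetry and (1) give
$$\sum_{\mathbf I}|c(\mathbf I,\pi\mathbf I)|\lesssim\sqrt R\,n^{3(k-1)/2}\sum_Iq(I)\lesssim\sqrt R\,n^{3(k-1)/2+1}\,\Gamma.$$
This holds for every $\pi$. Multiplying by $n^{-k}$ and applying part 3 of Lemma 3.6 finishes the proof. $\square$

**Proof of Theorem 3.8.** Consider one execution of steps 1–5 for a pair $(k,l)$, and condition on step 1. All switches in the blocks are pairwise disjoint, so (3) applies.

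In step 4, the product of a nonempty proper subset of the signs of a selected tuple has mean zero. So a term of (3) has mean zero unless its first $l$ switches come from the same selected tuple. The remaining terms sum to $G_{k,l}$. Therefore
$$\mathbb E|S_k(\pi_\eta)|\ge\mathbb EG_{k,l}.$$

Let a *round* consist of one execution for every pair $(k,l)$. Let $\Delta$ be the difference between the largest and smallest scores recorded in a round. Lemma 3.5 gives $\mathbb EG_{k,l}\lesssim\mathbb E\Delta$ for all $k,l$. Put $\omega=\max S-\min S$. By Proposition 3.7,
$$\omega\le2\sum_{k=1}^d\|S_k\|_\infty\le\Lambda\,\mathbb E\Delta,\qquad\Lambda=C\sqrt R\,n^{(d-1)/2}.$$

Since $0\le\Delta\le\omega$, a round has $\Delta\ge\omega/(2\Lambda)$ with probability at least $1/(2\Lambda)$. As $R\le n^d$, we have $\Lambda=O(n^{d-1/2})$. Hence one of the $n^d$ rounds succeeds with probability $1-o(1)$. This proves statement 1. Statement 2 follows from $\max|S|\le|S(\pi^+)|+\omega$. $\square$

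## Appendix C

**Proof of Theorem 4.1.** By repetition, we may assume that the approximation algorithm succeeds with probability $1-o(1)$.

1) Encode the two graphs by symmetric sign matrices $G,H$ with zero diagonal. For $d\ge3$, put
$$A_{\mathbf i}=G_{i_1i_2}G_{i_2i_3}\cdots G_{i_di_1}$$
on tuples of distinct points, and $A_{\mathbf i}=0$ otherwise. Define $B$ from $H$ in the same way. For $d=2$, take $A=G$ and $B=H$. Given $\pi$, write $X_{ij}=G_{ij}H_{\pi i,\pi j}$.

Under $\mathbb P_1$ and for the hidden $\pi$, the $X_{ij}$ with $i<j$ are independent signs of mean $\rho$. Thus $\mathbb ES(\pi)\ge(1-o(1))\rho^dn^d$. Terms that share no edge are independent, so the variance is $O(n^{2d-2})$. With high probability $S(\pi)\ge n^{d-\varepsilon/2}/2$. The algorithm then finds an absolute score of at least $n^{(d+1)/2+\varepsilon/2}/2$.

Under $\mathbb P_0$, these signs are independent and uniform for each fixed $\pi$. For $d=2$, Hoeffding's inequality and a union bound give $\max|S|\lesssim n^{3/2}\sqrt{\log n}$ with high probability.

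For $d\ge3$, also fix a coloring of $[n]$ with classes $V_1,\dots,V_d$. Let $X_j$ be the block of $X$ on $V_j\times V_{j+1}$, with indices taken cyclically. These blocks are independent. For a sufficiently large constant $C$, the following two bounds hold except with probability $e^{-3n\log n}$:
$$\max_j\|X_j\|_{\mathrm{op}}\le C\sqrt{n\log n},\qquad|\operatorname{tr}(X_1\cdots X_d)|\le C\sqrt{n\log n}\,\|X_2\cdots X_d\|_F.$$
The first is Hoeffding's inequality on a net of the unit spheres. The second is Hoeffding's inequality conditional on $X_2,\dots,X_d$.

Together they bound the trace by $O(\sqrt n\,(n\log n)^{d/2})$. By a union bound, this holds with high probability for all $n!\,d^n$ choices of permutation and coloring. The score $S(\pi)$ equals $d^d$ times the average of the trace over all colorings. Hence
$$\max|S|\lesssim n^{(d+1)/2}(\log n)^{d/2},$$
and thresholding the returned absolute score distinguishes the two distributions.

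2) Run the algorithm on $(A,B)$ itself. The score is $d!$ times the number of common hyperedges.

Under $\mathbb P_0$ and for fixed $\pi$, this number is binomial with mean $\binom ndq^2\le n$. It exceeds $2n\log_2n$ with probability at most $n^{-2n}$. So $\max S\lesssim n\log n$ with high probability.

Under $\mathbb P_1$, the hidden permutation has score $\Omega(\rho qn^d)$ with high probability. The algorithm then returns a score $\Omega(n^{1+\varepsilon/2})$, and thresholding again succeeds. $\square$

**Proof of Proposition 4.2.** For a set $H$ of hyperedges, let
$$\phi_H(A)=\prod_{e\in H}\frac{A_e-q}{\sqrt{q(1-q)}}.$$
The products $\phi_H(A)\phi_{H'}(B)$ form an orthonormal basis under $\mathbb P_0$. Their means under $\mathbb P_1$ are $\rho^{|H|}\Pr(\pi H=H')$.

Consider an isomorphism class with $m$ hyperedges and $N$ labeled copies. It contributes $N^2\rho^{2m}N^{-2}=\rho^{2m}$ to the sum of the squared means. There are at most $(km)^{km}$ classes with $m$ hyperedges. By the Cauchy–Schwarz inequality, a nonconstant $\psi$ satisfies
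$$\frac{|\mathbb E_1\psi-\mathbb E_0\psi|^2}{\operatorname{Var}_0\psi}\le\sum_{1\le m\le n^{\delta/k}}(km)^{km}n^{-2\delta m}\le\sum_{m\ge1}(k^kn^{-\delta})^m=o(1).\qquad\square$$
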